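# The number of compositions needed to approximate a smooth strongly convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many increasing convex functions must be composed in order to approximate a smooth strongly convex function of $n$ variables within $\varepsilon$ on a cube. The outer functions belong to a fixed finite family which contains the maximum and is definable in the real exponential field. Affine terms and non-negative linear combinations are free. For fixed $n$ and a depth bound between $C\log(1/\varepsilon)$ and $\varepsilon^{-o(1)}$, the worst-case number is $\varepsilon^{-\gamma_n+o(1)}$, where
$$\gamma_n=\max\Big\{\frac n4,\ \frac{n(n-1)}{2(n+3)}\Big\}.$$
For $n\le5$ this also holds at unrestricted depth. For $n\ge6$ no depth reaches the exponent $n/4$, which linear programs with auxiliary variables attain. A Farkas-type result follows from the construction.

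## 1 Introduction

An increasing convex function of convex functions is convex. Boţ, Hodrea and Wanka [5] developed conjugate duality and Farkas-type results for functions of this form. Their method replaces each inner function by an auxiliary variable and an inequality, so each inner function contributes a multiplier. Repeated use of the same composition rule underlies disciplined convex programming [11] and input convex neural networks [1].

This raises two questions. How many compositions does a given convex function require? And can the passage from compositions to auxiliary variables be reversed without a substantial increase in size?

A maximum of $O(\varepsilon^{-n/2})$ affine functions approximates a Lipschitz convex function on a cube within $\varepsilon$ (see [9]). Kwan, Sauermann and Zhao [13] showed that auxiliary variables reduce the description of random polytopes of fixed dimension to the square root of its size. Their idea yields linear programs of size $O(\varepsilon^{-n/4})$ for smooth strongly convex functions. For compositions, Hertrich and Loho [12] obtained size lower bounds from extension complexity, which cannot distinguish the two models. Bakaev, Brunck, Hertrich, Reichman and Yehudayoff [2] obtained depth lower bounds.

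In this paper we show that, for smooth strongly convex functions and the outer functions described in the abstract, the exponent for compositions is $\gamma_n$. The upper bound uses only maxima and has logarithmic depth. The lower bound matches it at depth $\varepsilon^{-o(1)}$, and at every depth if $n\le5$. For $n\ge6$ and unrestricted depth we prove the weaker lower exponent $n(3n-1)/(10n+6)$, which still exceeds $n/4$. Hence the second question has a negative answer. We know of no earlier determination of the exponent and of no earlier size separation between the two models.

Several ideas come from elsewhere. The lower bound combines the bump construction behind the entropy of convex functions [7] with Maurey's sampling method [17], applied layer by layer as in [3]. The number $2n/(n+3)$, which appears in both proofs, is the exponent for approximating zonoids by zonotopes [6], [15]. Treating many well separated points at once is an idea of [13]. What we add is a localization of the sampling error by means of the multipliers of the composition, and a refinement procedure on a grid of slopes that preserves convexity.

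Section 2 contains the definitions and some tools. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 states the main theorem and a Farkas-type consequence. Section 6 treats linear programs and particular outer functions.

## 2 Notations and preliminaries

Fix $n\ge1$ and $0<\mu<L$. Put $X=[-1,1]^n$ and $Q(x)=|x|^2/2$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal C$ be the set of functions $h:\mathbb R^n\to\mathbb R$ such that $h-\mu Q$ and $LQ-h$ are convex. We write $f^*$ for the conjugate of $f$ and $f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\}$. A function on $\mathbb R^k$ is *increasing* if it is non-decreasing in each variable.

**Definition 2.1** A *library* is a finite family $\mathcal F$ of increasing convex functions $\mathbb R^k\to\mathbb R$, $k\ge2$, which contains $y\mapsto\max\{y_1,y_2\}$ and whose members are definable, with parameters, in $(\mathbb R,+,\cdot,\exp)$.

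Functions of fewer variables are included by adding dummy variables. Possible members are $\max\{t,0\}^a$ for $a\ge1$, $e^t$, $\log(1+e^t)$ and $\log(e^{y_1}+e^{y_2})$.

**Definition 2.2** A *composition of size $s$* consists of functions
$$z_j=f_j(u_{j1},\dots,u_{jk}),\qquad u_{jl}=a_{jl}+\sum_{i<j}w_{jli}z_i,\qquad j=1,\dots,s,$$
and an *output* $H=a_0+\sum_i w_{0i}z_i$. Here $f_j\in\mathcal F$, the functions $a_0,a_{jl}$ are affine on $\mathbb R^n$, and all weights are non-negative.

We call the $z_j$ *gates*, the $u_{jl}$ and $H$ *arguments*, and all of them *nodes*. Every node is convex. The *inputs* of a gate, or of the output, are the gates entering it with a positive weight. The *depth* is the largest length of a sequence of gates in which each is an input of the next. Note that size counts gates and not weights.

**Definition 2.3** $S(\varepsilon,T)$ is the least $s$ such that every $h\in\mathcal C$ admits a composition of size at most $s$ and depth at most $T$ with $|H-h|\le\varepsilon$ on $X$. We put $S(\varepsilon)=S(\varepsilon,\infty)$.

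Throughout, $\Lambda=\log(1/\varepsilon)$. The positive constants $C,c$ may change from line to line and depend only on $n,\mu,L,\mathcal F$. We always take $\varepsilon$ s&#8203;ufficiently small in terms of these data.

**Theorem 2.1** (cf. [18] and [8, Chapter 5]) Let a family of subsets of $\mathbb R^d$ be defined by one formula of $(\mathbb R,+,\cdot,\exp)$ with varying real parameters. There is a $D$ such that the family has at most $P^D$ different intersections with any set of $P\ge2$ points.

**Theorem 2.2** (Hoeffding, Bernstein) Let $\xi_1,\dots,\xi_J$ be independent random variables and $\tau>0$. Each of the following holds with probability at least $1-2e^{-\tau}$.

(i) If $|\xi_i|\le B$, then $|\sum_i(\xi_i-\mathbb E\xi_i)|\le B\sqrt{2J\tau}$.

(ii) If $0\le\xi_i\le B$, $\mathbb E\xi_i=b$ and $0<\lambda\le1$, then $|J^{-1}\sum_i\xi_i-b|\le\lambda b+2B\tau/(\lambda J)$.

We shall also use the function
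$$\omega(t)=\max_{0\le p\le1}(pt-p^2/2),$$
whose second derivative is $1$ on $(0,1)$ and $0$ outside $[0,1]$. The next statement is a convex version of familiar halving constructions (compare [4], [19]).

**Proposition 2.3** The function $\omega$ can be approximated within $4^{-j}$ on $\mathbb R$ by a composition of $j+1$ maxima.

**Proof.** For $d=1,\frac12,\frac14,\dots$ let $\omega_d$ and $\omega_d'$ be the maxima of $pt-p^2/2$ over $d\mathbb Z\cap[0,1]$ and over $(d/2+d\mathbb Z)\cap[0,1]$. These maxima are attained at points nearest to $t$. The two points can be chosen at distance $d/2$, with a midpoint that is optimal for $\omega'_{d/2}$. Thus
$$\omega_{d/2}=\max\{\omega_d,\omega_d'\},\qquad \omega'_{d/2}=\tfrac12(\omega_d+\omega_d')+d^2/32 .$$
Finally, $\omega_1$ needs one gate, $\omega_1'$ is affine, and $0\le\omega-\omega_d\le d^2/8$. ∎

## 3 A lower bound via the multipliers of a composition

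For a cube $W$ with centre $o$ and a function $v$, define
$$m_W(v)=\sum_{y\in\operatorname{vert}W}\big(v(y)-v(o)\big),\qquad M(v)=m_X(v).$$
These functionals are linear and vanish on affine functions.

**Lemma 3.1** Let $v:\mathbb R^n\to\mathbb R$ be convex. If $\ell$ is an affine minorant of $v$ with $\ell(o)=v(o)$, then $0\le v-\ell\le m_W(v)$ on $W$. If $W\subseteq\frac12X$ has side $r$, then $m_W(v)\le C_0rM(v)$, where $C_0=2^n\sqrt n$.

**Proof.** The non-negative convex function $v-\ell$ attains its maximum over $W$ at a vertex, and its values at the vertices sum to $m_W(v)$. Applied to $X$, this shows that $v$ minus an affine function takes values in $[0,M(v)]$ on $X$. That difference is therefore $2M(v)$-Lipschitz on $\frac12X$, which gives the second assertion. ∎

**Lemma 3.2** Let a composition satisfy $|H-h|\le\varepsilon$ on $X$ for some $h\in\mathcal C$, and let $x\in\frac12X$. Write $u_j=(u_{j1},\dots,u_{jk})$. There are multipliers $\beta_j\in\partial f_j(u_j(x))\subseteq\mathbb R^k_+$ and, for each node $v$, a function $D_v\ge0$ with $D_v-v$ affine, such that
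$$D_u=\sum_iw_iD_{z_i}\ \text{ for each argument }u=a+\sum_iw_iz_i,\qquad D_{z_j}\ge\sum_l\beta_{jl}D_{u_{jl}},\tag{1}$$
$$D_H(y)\le C(\varepsilon+|y-x|^2)\quad\text{for }y\in X.\tag{2}$$

**Proof.** Subgradients of $f_j$ exist, and they are non-negative because $f_j$ is increasing. Define $D_u$ by (1) and put
$$D_{z_j}=\sum_l\beta_{jl}D_{u_{jl}}+\big[f_j(u_j)+f_j^*(\beta_j)-\beta_j^Tu_j\big].$$
By the Young–Fenchel inequality the bracket is non-negative, and it vanishes at $x$. Induction shows that $D_v\ge0$, that $D_v(x)=0$ and that $D_v-v$ is affine.

Hence $D_H(y)=H(y)-H(x)-p^T(y-x)$ for some $p\in\partial H(x)$. Testing the subgradient inequality at distance $\sqrt\varepsilon$ from $x$ gives $|p-\nabla h(x)|\le(2+L/2)\sqrt\varepsilon$. Now (2) follows from the smoothness of $h$. ∎

**Definition 3.1** A composition is *$(T,q)$-layered* if levels in $\{0,\dots,T\}$ can be assigned to its gates, and the level $T$ to its output, with the following property. The inputs of each gate, and of the output, have no higher level than it has, and at most $q$ of them have the same level.

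A composition of depth $T$ is $(T,q)$-layered for every $q$. Grouping consecutive gates shows that every composition of size at most $s$ is $(\lfloor(s-1)/q\rfloor,q)$-layered.

**Proposition 3.3** There is a constant $C_*\ge1$ with the following property. Let $1/r$ be an integer, let $\sqrt\varepsilon\le r\le1/C_0$, and let the integers $T\ge0$ and $q$ satisfy
$$q\ge r^{-n},\qquad q\ge C_*\Lambda r^3T^2\varepsilon^{-2}.\tag{3}$$
If every $h\in\mathcal C$ is approximated within $\varepsilon$ on $X$ by a $(T,q)$-layered composition of size at most $s$, then
$$sq\Lambda\ge c\,\varepsilon^{-n/2}.$$

**Proof.** We may assume $1\le s,q\le\varepsilon^{-n}$. We attach to each composition a short record which determines its output approximately, and then count the records.

*Step 1: test functions.* Let $\chi$ be smooth and supported in $\{|x|<1/2\}$, with $\chi(0)=1$. Put $d=C\sqrt\varepsilon$ and $Y=d\mathbb Z^n\cap\frac12X$. If $C$ is large, the functions
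$$h_\sigma(x)=\frac{\mu+L}2Q(x)+6\varepsilon\sum_{y\in Y}\sigma_y\,\chi\Big(\frac{x-y}d\Big),\qquad\sigma\in\{0,1\}^Y,$$
belong to $\mathcal C$. Any two of them differ by $6\varepsilon$ at a point of $Y$, and $|Y|\ge c\varepsilon^{-n/2}$. Consider a composition approximating one of them.

Divide $\frac12X$ into $r^{-n}$ cubes of side $r$, and assign to each $x\in Y$ a cube $W$ containing it. For every gate and cube choose an affine minorant $\ell_{z_j,W}$ of $z_j$ which is exact at the centre of $W$. For an argument $u=a+\sum w_iz_i$ put $\ell_{u,W}=a+\sum w_i\ell_{z_i,W}$. By Lemma 3.1, every node can be written on $Y$ as
$$v(x)=\ell_{v,W}(x)+M(v)\rho_v(x),\qquad 0\le\rho_v\le C_0r\le1,\qquad M(v)\rho_v(x)\le m_W(v).$$
If $M(v)=0$, we take $\rho_v=0$.

*Step 2: the record.* Fix $\lambda\in(0,1]$ and $\zeta>0$ with $1/\zeta$ an integer. Let $\lfloor\cdot\rfloor_\zeta$ denote rounding down to $\zeta\mathbb Z$. We define successively functions $\hat\rho_v:Y\to\zeta\mathbb Z$ with $0\le\hat\rho_v\le\rho_v$, and we put
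$$e_v=M(v)(\rho_v-\hat\rho_v).$$
If $M(v)=0$, let $\hat\rho_v=0$.

Consider an argument $u=a+\sum w_iz_i$ with $M(u)>0$. The numbers $\pi_i=w_iM(z_i)/M(u)$ are non-negative with sum $1$, and $\rho_u=\sum\pi_i\rho_{z_i}$. We give $u$ the level of the gate or output to which it belongs. Split the indices with $\pi_i>0$ into the set $I$ of those of the same level and the set $I'$ of those of lower level. Put $\pi'=\sum_{I'}\pi_i$.

If $\pi'>0$, let $b=\sum_{I'}(\pi_i/\pi')\hat\rho_{z_i}$. Draw $q$ independent indices from $I'$ with probabilities $\pi_i/\pi'$. By Theorem 2.2(ii) and a union bound over $Y$, some outcome gives an average $\tilde b$ of the sampled functions $\hat\rho_{z_i}$ with
$$|\tilde b-b|\le\lambda b+\nu\quad\text{on }Y,\qquad\text{where }\nu=\frac{Cr\Lambda}{\lambda q}.$$
Then $b^-=\max\{0,(\tilde b-\nu)/(1+\lambda)\}$ satisfies $b-2\lambda b-2\nu\le b^-\le b$. Set
$$\hat\rho_u=\Big\lfloor\sum_{i\in I}\lfloor\pi_i\rfloor_\zeta\,\hat\rho_{z_i}+\lfloor\pi'\rfloor_\zeta\,b^-\Big\rfloor_\zeta ,$$
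omitting the last term if $\pi'=0$. We have $0\le\hat\rho_u\le\rho_u$ and
$$e_u\le\sum_iw_ie_{z_i}+\sum_{i\in I'}w_i\big(2\lambda m_W(z_i)+2\nu M(z_i)\big)+(q+2)\zeta M(u).\tag{4}$$

Next consider a gate $z_j$ with $M(z_j)>0$. Let $\hat\rho_{z_j}(x)$ be the largest $t\in\zeta\mathbb Z\cap[0,1]$ such that
$$\ell_{z_j,W}(x)+M(z_j)\,t\le f_j\Big(\big(\ell_{u_{jl},W}(x)+M(u_{jl})\hat\rho_{u_{jl}}(x)\big)_{l=1}^k\Big),\tag{5}$$
and let it be $0$ if there is no such $t$. Monotonicity of $f_j$ gives $\hat\rho_{z_j}\le\rho_{z_j}$. With the multipliers of Lemma 3.2 at $x$, the subgradient inequality gives
$$e_{z_j}(x)\le\sum_l\beta_{jl}e_{u_{jl}}(x)+\zeta M(z_j).\tag{6}$$

*Step 3: the error.* Fix $x\in Y$, its cube $W$ and the functions $D_v$ of Lemma 3.2. Put
$$N_v=\sum_{y\in\operatorname{vert}X}D_v(y),\qquad E_v=2\lambda\sum_{y\in\operatorname{vert}W}D_v(y)+2\nu N_v.$$
Since $D_v\ge0$ and $D_v-v$ is affine, we have $M(v)\le N_v$ and $2\lambda m_W(v)+2\nu M(v)\le E_v$. Both $N$ and $E$ satisfy the relations (1). Therefore (4) and (6) give, by induction on $j$,
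$$e_{z_j}(x)\le\operatorname{level}(z_j)\,E_{z_j}+j(q+3)\zeta N_{z_j}.$$
Indeed, the middle term of (4) involves only inputs whose level is smaller by at least one. The same computation for the output, together with (2) and $\varepsilon\le r^2$, yields
$$e_H(x)\le CT(\lambda r^2+\nu)+Csq\zeta .$$
Choose $\zeta=1/\lceil sq/(c_1\varepsilon)\rceil$. Choose $\lambda=c_1\varepsilon/(Tr^2)$ if $T\ge1$, and $\lambda=1$ otherwise. By (3) we have $T\nu\le C\varepsilon/(c_1C_*)$. Taking $c_1$ small and then $C_*$ large, we obtain $0\le e_H\le\varepsilon$ on $Y$.

*Step 4: counting.* The rule defining $\hat\rho_u$ is determined by at most $2q$ indices and $q+1$ rounded numbers. Thus there are at most $e^{Cq\Lambda}$ such rules.

For one gate and one cube, regard (5) as a condition on the point
$$(x,\hat\rho_{u_{j1}}(x),\dots,\hat\rho_{u_{jk}}(x),t)\in Y\times(\zeta\mathbb Z\cap[0,1])^{k+1}.$$
It is given by one of finitely many formulas with real parameters. By Theorem 2.1, at most $e^{C\Lambda}$ rules arise. Since there are at most $q$ cubes, there are at most $e^{Csq\Lambda}$ possibilities for $\hat\rho_H$.

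The number $M(H)$ and the coefficients of all $\ell_{H,W}$ are bounded by $C$. Add them to the record with accuracy $c\varepsilon$. The number of records is still at most $e^{Csq\Lambda}$. Two outputs with the same record differ by at most $3\varepsilon$ on $Y$, so the functions they approximate differ there by at most $5\varepsilon$. Thus different $\sigma$ have different records, and $2^{|Y|}\le e^{Csq\Lambda}$. ∎

**Theorem 3.4** For every library and every integer $T\ge1$,
$$S(\varepsilon,T)\ge c\Lambda^{-2}\,\varepsilon^{-n/2}\Big(\frac\varepsilon T\Big)^{2n/(n+3)},\tag{7}$$
$$S(\varepsilon)\ge c\Lambda^{-2}\max\big\{\varepsilon^{-n/4},\ \varepsilon^{-n(3n-1)/(10n+6)}\big\}.\tag{8}$$

**Proof.** In each case let $s\ge1$ denote the left-hand side, which we may assume to be finite.

For (7), take $1/r=\lceil(T/\varepsilon)^{2/(n+3)}\rceil$ and $q=\lceil C_*\Lambda r^{-n}\rceil$. Then (3) holds. If $r\ge\sqrt\varepsilon$, Proposition 3.3 gives
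$$s\,r^{-n}\Lambda^2\ge c\,\varepsilon^{-n/2}.\tag{9}$$
If $r<\sqrt\varepsilon$, then (9) is trivial. This proves (7).

For the first bound in (8), take $1/r=\lceil C_0\rceil$, $q=\max\{s,r^{-n}\}$ and $T=0$. Proposition 3.3 gives $s^2\Lambda\ge c\varepsilon^{-n/2}$.

For the second bound, take
$$1/r=\lceil(s/\varepsilon)^{2/(3n+3)}\rceil,\qquad q=\lceil C_*\Lambda r^{-n}\rceil,\qquad T=\lfloor(s-1)/q\rfloor\le sr^n.$$
Then $r^3T^2\varepsilon^{-2}\le r^{-n}$, so (9) holds again. It implies
$$s^{(5n+3)/(3n+3)}\ge c\Lambda^{-2}\varepsilon^{-n(3n-1)/(6n+6)},$$
and the assertion follows. ∎

## 4 A construction via the conjugate function

We first construct correction terms which share one short list of convex functions.

Let $\varphi$ be the $n$-th finite difference of the quadratic B-spline with integer knots, normalized by $\int\varphi^2=1$. It is $C^1$, compactly supported and quadratic between consecutive integers, and its moments of order less than $n$ vanish. With $\theta$ uniformly distributed on the unit sphere, put
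$$\psi(t)=\int\varphi(t+\tau)\varphi(\tau)\,d\tau,\qquad\Gamma(y)=\mathbb E\,\psi(\theta^Ty).$$
Then $\Gamma$ is Lipschitz, $\Gamma(0)=1$, and
$$|\Gamma(y)|\le C(1+|y|)^{-n-1}.\tag{10}$$
For $n=1$ this is clear. For $n\ge2$ the coordinate $\theta_1$ has a density $\varpi$ which is smooth near $0$, and $\Gamma(y)=|y|^{-1}\int\psi(t)\varpi(t/|y|)\,dt$. The moments of $\psi$ of order less than $n$ vanish, so Taylor's formula gives (10).

Call a function $\omega\circ a$ with $a$ affine an *atom*.

**Lemma 4.1** Let $\varepsilon\le r\le1$. Consider at most $\varepsilon^{-n}$ disjoint index sets $K$. For each $K$, let $(x_p)_{p\in K}$ be points of a fixed ball $B'$ with mutual distances at least $r$, and let $(b_p)_{p\in K}$ be numbers bounded by a fixed constant. Then there are signs $\sigma_p$, $C^1$ functions $Z_K$, one list of at most $C\Lambda^2r^{-n}$ atoms, and a number $\kappa=C\sqrt\Lambda\,r^{-(n+3)/2}\ge1$ such that, for every $K$:

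(i) $\big|Z_K(x)-\sum_{p\in K}\sigma_pb_p\Gamma((x-x_p)/r)\big|\le1/20$ on $B'$;

(ii) $\nabla Z_K$ is $\kappa$-Lipschitz;

(iii) on $X$, each of $\kappa Q\pm Z_K$ is an affine function plus a non-negative combination of the listed atoms, with coefficients of sum at most $C\kappa$.

Here the constants may also depend on $B'$ and on the bound for the $b_p$.

**Proof.** For a unit vector $\theta$ and $t\in\mathbb R$ put
$$c_K(\theta,t)=\sum_{p\in K}\sigma_pb_p\,\varphi(\theta^Tx_p/r-t).$$
The non-zero terms come from a slab of width $Cr$ in $B'$, so there are at most $Cr^{1-n}$ of them. The function $c_K$ vanishes for $|t|>C/r$ and has Lipschitz constant at most $\varepsilon^{-C}$. Apply Theorem 2.2(i) to random signs on a sufficiently fine net of $\varepsilon^{-C}$ points. We obtain signs such that
$$|c_K|\le\Omega:=C\sqrt\Lambda\,r^{(1-n)/2}\quad\text{everywhere}.$$

Fix these signs. Choose independent uniform unit vectors $\theta_i$ and uniform numbers $\tau_i\in[0,1]$, $i=1,\dots,J$, the same for all $K$. Define
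$$Z_K(x)=\frac1J\sum_{i=1}^J\phi_{K,i}(\theta_i^Tx),\qquad \phi_{K,i}(t)=\sum_{m\in\mathbb Z}c_K(\theta_i,\tau_i+m)\,\varphi(t/r-\tau_i-m).$$
Each summand $\phi_{K,i}(\theta_i^Tx)$ is bounded by $C\Omega$. Integration over $\tau_i$ and then over $\theta_i$ shows that its mean is the sum in (i). Take $J=\lceil C\Omega^2\Lambda\rceil$. Both $Z_K$ and its mean are $\varepsilon^{-C}$-Lipschitz. Hence Theorem 2.2(i), with a union bound over $K$ and over a net in $B'$, gives an outcome satisfying (i).

Each $\phi_{K,i}$ is $C^1$ and piecewise quadratic with knots in $r(\tau_i+\mathbb Z)$. Its second derivative is bounded in absolute value by $\kappa:=C\Omega/r^2$. This gives (ii).

On $[-\sqrt n,\sqrt n]$, the function $\kappa t^2/2\pm\phi_{K,i}(t)$ is thus an affine function plus a combination of at most $C/r$ functions $\omega(t/r-\tau_i-m)$, with coefficients in $[0,2\kappa r^2]$. The remainder $Q(x)-(\theta_i^Tx)^2/2$ is a sum of $n-1$ terms $(\theta^Tx)^2/2$ with $|\theta|=1$. For $|t|\le\sqrt n$, the function $t^2/2$ differs from $4n\,\omega(t/(2\sqrt n)+1/2)$ by an affine function. Averaging over $i$ proves (iii), with at most $CJ/r$ atoms which do not depend on $K$. ∎

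**Theorem 4.2** Every $h\in\mathcal C$ can be approximated within $\varepsilon$ on $X$ by a composition of maxima of size at most $C\Lambda^{3n}\varepsilon^{-\gamma_n}$ and depth at most $C\Lambda$.

**Proof.** After subtracting an affine function we may assume $h(0)=0$ and $\nabla h(0)=0$. Put $g=h-\frac\mu2Q$. We start from the formula $g(x)=\sup_p\{p^Tx-g^*(p)\}$ on a coarse grid of slopes. We refine the grid by averaging, and correct the resulting errors by Lemma 4.1. The reserved term $\frac\mu2Q$ makes the corrections convex. Until the last step we treat atoms as if they were gates.

*Step 1: parameters.* Choose an integer $b\ge L\sqrt n+4$. Let $B$ be the closed ball about $0$ of radius $2(b\sqrt n+2)/\mu$; it contains $X$. Let $B'$ be the concentric ball whose radius is larger by $1$. Put
$$\alpha=\min\Big\{\frac12,\frac4{n+3}\Big\},\quad\delta_t=2^{-t},\quad r_t=\Lambda^3\delta_t^\alpha,\quad\Delta_t=c_2r_t^2,\quad V_t=\delta_t\mathbb Z^n\cap[-b,b]^n.$$
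Let $R_t$ be the least number $2^j$, $j\in\mathbb Z$, with $R_t\ge2L\Theta r_t$. The constant $\Theta\ge2$ will be large and $c_2>0$ will be small, both independent of $\varepsilon$. A *class* of $V_t$ is a non-empty intersection of $V_t$ with a coset of $R_t\mathbb Z^n$.

Let $t_0$ be the first index with $r_t\le1$. Let $t_1$ be the first index with $\delta_t^2\le c\varepsilon$, where $c$ is small. Then $t_0<t_1\le C\Lambda$. Moreover $\delta_t\le\Lambda^{-3}r_t$, the number $R_{t+1}$ is a multiple of $\delta_t$, and $R_{t+1}\in\{R_t,R_t/2\}$.

*Step 2: the induction statement.* For $t_0\le t\le t_1$ we construct $C^1$ functions $A_p$ on $B$ for $p\in V_t$, and a function $U_K$ on $X$ for each class $K$. With $\eta=t\Lambda^{-2}$ and $\Phi_p=g-A_p$, they will have the following properties.

(a) On $B$, the gradient $\nabla A_p$ is $\eta$-Lipschitz, $|\nabla A_p-p|\le\eta$, and
$$|\nabla A_p-\nabla A_{p'}-(p-p')|\le\eta\|p-p'\|_1 .$$

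(b) $|\min_B\Phi_p|\le\delta_t^2$.

(c) On $X$,
$$\max_{p\in K}A_p\le U_K\le\max\Big\{\max_{p\in K}A_p,\ g-\Delta_t\Big\}.$$

(d) For some $\vartheta_t\in[0,t\Lambda^{-5}]$, all the functions $U_K+\vartheta_tQ$ coincide on $X$ with arguments formed from one common set of gates.

For $t=t_0$ take $A_p(x)=p^Tx-g^*(p)$, $U_K=\max_{p\in K}A_p$ and $\vartheta_t=0$. This uses at most $\Lambda^C$ gates.

We note a consequence of (a). Since $\eta\le C/\Lambda$, the function $\Phi_p$ is strongly convex on $B$ with modulus $\mu/4$ and has an $L$-Lipschitz gradient. Its radial derivative is positive on the boundary of $B$, so its minimizer $x_p$ is an interior point. By (a), the norm of $\nabla\Phi_p(x_{p'})$ lies between $\frac12|p-p'|$ and $2|p-p'|$. Therefore
$$\frac{|p-p'|}{2L}\le|x_p-x_{p'}|\le\frac{8|p-p'|}\mu .\tag{11}$$

*Step 3: refinement.* Assume (a)–(d) at stage $t$, and write $\delta=\delta_t$ and $r=r_{t+1}$. If $R_{t+1}<R_t$, first merge the classes of $V_t$ into cosets of $R_{t+1}\mathbb Z^n$, taking the maximum of the corresponding functions $U_K$. This preserves (c) and (d).

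For $p\in V_{t+1}$, let $\mathcal D$ be the set of vectors $d$ with $d_i=0$ if $p_i\in\delta\mathbb Z$ and $d_i=\pm\delta/2$ otherwise. It depends only on the class $K$ of $p$. We write $K+d$ for the merged class of $V_t$ containing $p+d$. Define
$$\tilde A_p=\frac1{|\mathcal D|}\sum_{d\in\mathcal D}A_{p+d},\qquad\tilde U_K=\frac1{|\mathcal D|}\sum_{d\in\mathcal D}U_{K+d}.$$
The first formula is multilinear interpolation in $p$. It reproduces linear functions and preserves Lipschitz constants with respect to $\|\cdot\|_1$. Hence the $\tilde A_p$ satisfy (a) with the same $\eta$, and the minimizers $x_p$ of $g-\tilde A_p$ satisfy (11). For $p\in V_t$ these are the previous minimizers.

In particular $|x_p-x_{p+d}|\le C\delta$. Together with (b), this shows that the numbers
$$b_p=2+\delta^{-2}\min_B(g-\tilde A_p)$$
lie in $[1,C_1]$, where $C_1$ depends only on $n,\mu,L$.

By (11), the points $x_p$ of one class have mutual distances at least $\Theta r$. Apply Lemma 4.1 to all classes of $V_{t+1}$. By (10), we can fix $\Theta$ so large that, whenever $|x-x_p|\le r$, the terms with index different from $p$ contribute at most $1/20$ to the sum in Lemma 4.1(i). Choose $c_0\in(0,1]$ with $\Gamma(y)\ge1/2$ for $|y|\le c_0$. For $p\in K$ we obtain
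$$|\sigma_pZ_K(x_p)-b_p|\le\tfrac1{10},\qquad\sigma_pZ_K(x)>0\quad\text{if }|x-x_p|\le c_0r.\tag{12}$$

By (10) we also have $|Z_K|\le C$ on $B'$. Taylor's formula with step $\kappa^{-1/2}$ then gives $|\nabla Z_K|\le C\sqrt\kappa$ on $B$. Since $\alpha(n+3)/2\le2$ and $(n+3)/2\ge2$,
$$\delta^2\kappa\le\Lambda^{-5},\qquad\delta^2|\nabla Z_K|\le C\delta\Lambda^{-5/2}\quad\text{on }B.\tag{13}$$

The functions of stage $t+1$ are
$$A_p^+=\tilde A_p+\delta^2(\sigma_pZ_K-2),\qquad U_K^+=\tilde U_K+\delta^2(|Z_K|-2).$$
The absolute value serves to remove the random signs.

Distinct points of $V_{t+1}$ are at distance at least $\delta/2$. Hence (13) shows that (a) holds with $\eta+\Lambda^{-2}$ in place of $\eta$.

At $x_p$ the function $g-A_p^+$ has absolute value at most $\delta^2/10$ by (12), and a gradient of norm at most $C\delta\Lambda^{-5/2}$ by (13). By strong convexity, its minimum has absolute value at most $\delta^2/4$. This is (b).

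Property (d) holds with $\vartheta_{t+1}=\vartheta_t+\delta^2\kappa$, by Lemma 4.1(iii) and the identity
$$|Z_K|+\kappa Q=\max\{\kappa Q+Z_K,\ \kappa Q-Z_K\}.$$

*Step 4: proof of (c).* The lower bound follows from $|Z_K|\ge\sigma_pZ_K$ and from (c) at stage $t$.

For the upper bound, note that (b) and strong convexity give, for $p'\in V_t$,
$$\Phi_{p'}(x)<\Delta_t\ \Longrightarrow\ |x-x_{p'}|\le4\sqrt{\Delta_t/\mu}\le\min\{c_0r/4,\ 1/L\}.\tag{14}$$
The last inequality fixes our choice of $c_2$.

Let $x\in X$ satisfy $U_K^+(x)>g(x)-\Delta_{t+1}$. We show that $U_K^+(x)=A_p^+(x)$ for some $p\in K$. For some $d\in\mathcal D$ we have
$$U_{K+d}(x)>g(x)-\Delta_{t+1}-C\delta^2>g(x)-\Delta_t .$$
By (c), there is $p'\in K+d$ with $\Phi_{p'}(x)<\Delta_{t+1}+C\delta^2<\Delta_t$. By (14) we have $|\nabla\Phi_{p'}(x)|\le1$, so $|p'|\le L\sqrt n+2$. Hence $p=p'-d$ lies in $[-b,b]^n$ and thus belongs to $K$.

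Let $d'\in\mathcal D$. The function $\Phi_{p+d'}-\Phi_{p'}$ is at most $C\delta^2$ at $x_{p'}$, and its gradient has norm at most $C\delta$. Consequently
$$\Phi_{p+d'}(x)\le\Delta_{t+1}+C\delta r<\Delta_t .$$
Both parts of (c) now show that $U_{K+d'}(x)=A_{p''}(x)$ for some $p''\in K+d'$ with $\Phi_{p''}(x)<\Delta_t$. By (14) we have $|x_{p''}-x_{p+d'}|<\Theta r$, so (11) forces $p''=p+d'$.

As $d'$ was arbitrary, $\tilde U_K(x)=\tilde A_p(x)$. Moreover $|x-x_p|\le c_0r/4+C\delta\le c_0r$. By (12), $|Z_K(x)|=\sigma_pZ_K(x)$, and so $U_K^+(x)=A_p^+(x)$. The induction is complete.

*Step 5: the output.* At stage $t_1$ put $\delta=\delta_{t_1}$ and $U=\max_KU_K$. By (b) and (c), $U\le g+\delta^2$ on $X$.

For the opposite estimate fix $x\in X$, and choose $p\in V_{t_1}$ minimizing the norm of $\xi=\nabla\Phi_p(x)$. Comparison with a grid point nearest to $\nabla g(x)$ gives $|\xi|\le1$. Hence $|p|\le L\sqrt n+2$, and $p+\xi\in[-b,b]^n$. Let $p'\in V_{t_1}$ be nearest to $p+\xi$. By minimality and (a),
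$$|\xi|\le|\nabla\Phi_{p'}(x)|\le\sqrt n\,\delta+\tfrac12\big(|\xi|+\sqrt n\,\delta\big).$$
Thus $|\xi|\le3\sqrt n\,\delta$. By (b) and strong convexity, $\Phi_p(x)\le C\delta^2$, so $U(x)\ge g(x)-C\delta^2$.

Since $\vartheta_{t_1}\le\mu/2$, the function
$$U+\tfrac\mu2Q=\max_K\big(U_K+\vartheta_{t_1}Q\big)+\big(\tfrac\mu2-\vartheta_{t_1}\big)Q$$
is obtained on $X$ from atoms by maxima, affine terms and non-negative combinations. By the choice of $t_1$ it is within $\varepsilon/2$ of $h$.

Now replace every atom by an approximation of accuracy $c\varepsilon$ from Proposition 2.3. Maxima and averages do not increase uniform errors. By Lemma 4.1(iii) and (13), each stage adds an error of at most $C\Lambda^{-5}c\varepsilon$. The final multiple of $Q$ adds at most $Cc\varepsilon$. For small $c$ the total is at most $\varepsilon/2$.

Apart from the atoms, stage $t$ uses at most
$$C(R_t/\delta_t)^n\le C\Lambda^{3n}\delta_t^{-n(1-\alpha)}$$
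gates. Its atoms use at most $C\Lambda^3r_t^{-n}\le C\delta_t^{-n\alpha}$ gates. We have $\alpha\le1-\alpha$ and $n(1-\alpha)/2=\gamma_n$, so summation over $t$ gives the bound on the size.

All atoms are computed in parallel, in depth $C\Lambda$. Each stage adds a bounded depth. The initial and final maxima, arranged as balanced trees, add at most $C\Lambda$. ∎

## 5 The main result and a Farkas-type consequence

Since
$$\frac n2-\frac{2n}{n+3}=\frac{n(n-1)}{2(n+3)},$$
Theorems 3.4 and 4.2 combine into the following statement.

**Theorem 5.1** Fix $n\ge1$, $0<\mu<L$ and a library. There is a constant $C$ such that the following assertions hold as $\varepsilon\to0$.

(i) If $C\log(1/\varepsilon)\le T\le\varepsilon^{-o(1)}$, then $S(\varepsilon,T)=\varepsilon^{-\gamma_n+o(1)}$.

(ii) If $n\le5$, then $S(\varepsilon)=\varepsilon^{-n/4+o(1)}$.

(iii) If $n\ge6$, then
$$\varepsilon^{-n(3n-1)/(10n+6)+o(1)}\le S(\varepsilon)\le\varepsilon^{-\gamma_n-o(1)},\qquad\text{and}\qquad\frac{n(3n-1)}{10n+6}>\frac n4 .$$

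In particular, compositions of unrestricted depth attain the exponent $n/4$ if and only if $n\le5$.

We turn to inequality systems. Let $G=(G_1,\dots,G_m)^T$ have convex components $G_i:\mathbb R^n\to\mathbb R$. The constraint qualification of [5] becomes

$(CQ)$ there is $x'\in\operatorname{int}X$ with $G_i(x')\le0$ for affine $G_i$ and $G_i(x')<0$ for the others.

Under $(CQ)$, [5, Theorem 5.1] treats finitely many real-valued convex functions $F_j$. It states that $\max_jF_j\ge0$ on $\{x\in X:G(x)\le0\}$ if and only if
$$(\lambda^TF)^*(p)+(\alpha^TG)_X^*(-p)\le0$$
for some $p\in\mathbb R^n$, $\alpha\in\mathbb R^m_+$ and some probability vector $\lambda$. Our construction gives the following version, in which the objective enters through finitely many linear conditions.

**Theorem 5.2** For each $h\in\mathcal C$ there are an integer $s\le C\Lambda^{3n}\varepsilon^{-\gamma_n}$, a polytope $\mathcal B\subseteq\mathbb R^{2s}_+$ defined by $s$ linear equations, and an affine map $\beta\mapsto(p_\beta,c_\beta)\in\mathbb R^n\times\mathbb R$ with the following property. For every $G$ satisfying $(CQ)$, each assertion below implies the next:

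(i) $x\in X,\ G(x)\le0\ \Rightarrow\ h(x)\ge2\varepsilon$;

(ii) there are $\alpha\in\mathbb R^m_+$ and $\beta\in\mathcal B$ with $(\alpha^TG)^*_X(-p_\beta)\le c_\beta$;

(iii) $x\in X,\ G(x)\le0\ \Rightarrow\ h(x)\ge0$.

**Proof.** Subtract $\varepsilon$ from the output given by Theorem 4.2, so that $h-2\varepsilon\le H\le h$ on $X$. As in [5, Theorem 3.1], monotonicity gives
$$H(x)=\min_y\Big\{a_0(x)+\sum_iw_{0i}y_i:\ a_{jl}(x)+\sum_{i<j}w_{jli}y_i\le y_j,\ \ j\le s,\ l=1,2\Big\}.\tag{15}$$
The dual feasible set $\mathcal B$ consists of the $\beta\ge0$ with
$$\beta_{i1}+\beta_{i2}=w_{0i}+\sum_{j>i}\sum_l\beta_{jl}w_{jli},\qquad i=1,\dots,s.$$
It is bounded, by downward induction on $i$. Write $a_0(x)+\sum\beta_{jl}a_{jl}(x)=p_\beta^Tx+c_\beta$. By linear programming duality, $H$ is the maximum of these affine functions over the vertices of $\mathcal B$. The quoted theorem shows that (ii) is equivalent to $H\ge0$ on the feasible set. Both implications follow. ∎

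## 6 Special cases

### 6.1 Compositions and linear programs

Formula (15) turns a composition of $s$ maxima into a linear program with $2s$ inequalities. To see that there is no converse, we need the following proposition. It adapts the idea of [13] to functions, and we include it only for this comparison.

**Proposition 6.1** Every $h\in\mathcal C$ is within $\varepsilon$ on $X$ of the optimal value function of a linear minimization problem with at most $C\varepsilon^{-n/4}$ inequalities, in which $x$ enters only the right-hand side.

**Proof.** Let $1/\delta=\lceil C\varepsilon^{-1/4}\rceil$. Split $\delta^2\mathbb Z^n\cap X$ into $\delta^{-n}$ classes $K$ modulo $\delta\mathbb Z^n$. Let $F_K$ be the maximum of the tangents to $h$ at the points of $K$. For a large fixed integer $J$, put $Y=(\delta/J)\mathbb Z^n\cap X$ and
$$\tilde h(x)=\min\Big\{t:\ \lambda\in\mathbb R_+^Y,\ \sum_y\lambda_y=1,\ \sum_y\lambda_yy=x,\ \sum_y\lambda_yF_K(y)\le t\text{ for all }K\Big\}.$$
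By convexity, $\tilde h\ge\max_KF_K\ge h-Ln\delta^4\ge h-\varepsilon$.

For the reverse estimate, take $\lambda$ supported on the vertices of a cube of the grid $Y$ containing $x$. Fix $\theta\in(0,1/2)$ with $L(2\theta)^2\le\mu(1-2\theta)^2$, and let $\sqrt n/J\le\theta/2$.

If $x$ is within $\theta\delta$ of a point of $K$, then $F_K$ equals the tangent at that point on the whole cube. Hence $\sum\lambda_yF_K(y)\le h(x)$. Otherwise $F_K\le h-\mu\theta^2\delta^2/8$ on the cube, while
$$\sum_y\lambda_yh(y)\le h(x)+\frac{Ln\delta^2}{2J^2}.$$
For large $J$ we again get $\sum\lambda_yF_K(y)\le h(x)$. Thus $\tilde h\le h$. ∎

**Theorem 6.2** Fix $n\ge6$ and a library. For every large $m$ there is a polyhedral convex function on $X$, given by a linear program with at most $m$ inequalities, such that every composition equal to it on $X$ has size at least
$$c\,m^{1+(n-5)/(5n+3)}/\log^2m .$$
For each $T\ge1$ there is also such a function for which every composition of depth at most $T$ has size at least
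$$c\,m^{2-8/(n+3)}\,T^{-2}/\log^2m .$$

**Proof.** Take $\varepsilon=(C/m)^{4/n}$. Choose $h\in\mathcal C$ requiring the number of gates given by (8), respectively by (7), and apply Proposition 6.1. A composition equal to $\tilde h$ on $X$ approximates $h$ within $\varepsilon$. ∎

For polylogarithmic depth, the loss therefore approaches a square as the dimension grows.

### 6.2 Particular outer functions

Input convex networks with the activation $\max\{t,0\}$ or $\log(1+e^t)$ are compositions in the sense of Definition 2.2. Theorem 3.4 bounds their number of neurons from below, with no restriction on the magnitudes of the weights or on connections that skip layers. The test functions in that proof are smooth and have uniformly bounded $C^2$ norms on $X$. Networks with the activation $\max\{t,0\}$ and weights of both signs approximate such functions with $\varepsilon^{-n/4-o(1)}$ neurons [14]. For $n\ge6$, securing convexity through non-negative weights thus costs a power of $1/\varepsilon$ at every depth.

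Modelling rules also allow a non-monotone convex function $g$ to be applied to an affine map $a$. If $g$ is finite and definable, put
$$f(y,y')=\sup_p\{p_+^Ty+p_-^Ty'-g^*(p)\},$$
where $p_\pm$ are the positive and negative parts of $p$. This function is increasing, convex and definable. It is finite, being bounded above by the maximum of $g$ over the vectors whose $i$-th entry is $y_i$ or $-y_i'$. By the biconjugate theorem [16], $g(a)=f(a,-a)$. Hence Theorem 5.1 also covers finitely many functions of this kind.

## 7 Conclusions

For smooth strongly convex functions and finite definable libraries, we have determined the size exponent of composed convex functions at depths from logarithmic to subpolynomial. In dimensions up to five the result holds at unrestricted depth. From dimension six on, general auxiliary variables are polynomially more economical than those which arise from compositions, whatever the depth.

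Two questions remain open. For $n\ge6$ and unrestricted depth, the bounds in Theorem 5.1(iii) do not meet. Moreover, the lower bounds apply to every class containing $\mathcal C$, but the construction uses both smoothness and strong convexity. We do not know whether the exponent $\gamma_n$ suffices for all Lipschitz convex functions.
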